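\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{quoted}{Structure theorem}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title[Measures that can be computed from income brackets]{On the poverty and inequality measures that can be computed exactly from income brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the indices that can be recovered without error from a table giving finitely many statistics per income bracket, however the brackets are chosen. The statistics need only be continuous in the population weights. A replication-invariant index that is analytic in the weights and the ordered incomes has such a table if and only if it is a function of finitely many product moments of order statistics. There is a canonical smallest table. Its rows merge by the law of a nilpotent Lie group, and if it has $d$ columns it involves samples of at most $d$ individuals. The representation holds locally for scale-invariant indices that are only smooth. Among analytic relative indices, the mean and one more column give the generalized entropies and the Gini index, as in Ebert's theorem, and we give the full list for the mean and two more columns. A General Poverty Index with continuous rank weight and continuous non-constant deprivation has a table with $k$ columns exactly when the weight is a polynomial of degree less than $k$.
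\end{abstract}

\maketitle

\section{INTRODUCTION} \label{sec1}

\noindent A population is often known only through a table. The individuals are sorted by some variable and cut into brackets, and a few figures are published for each bracket. Anyone who follows an index over time from such tables needs to know whether the change they compute is the true one, or depends on what was lost inside the brackets.\\

\noindent In welfare analysis, Mergane and Lo \cite{ml} judge a change in the income distribution by the ratio $R=\Delta J/\Delta I$ of the variation of poverty to that of inequality. They treat two whole classes of measures at once. For an income $X$ with quantile function $Q$, the inequality measure is Theil-like,
\begin{equation}\label{tlim}
I=\tau\left(\frac{\mathbb{E}h(X)}{h_1(\mathbb{E}X)}-h_2(\mathbb{E}X)\right),
\end{equation}
and the poverty measure is a General Poverty Index (GPI), whose population value can be written
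\begin{equation}\label{gpi}
J=\int_0^{H}c(H,p)\,\gamma(Q(p))\,dp.
\end{equation}
Here $H$ is the share of incomes below the poverty line $Z$, $\gamma$ measures deprivation and $c$ is a rank weight. The first class is built from moments and the second from ranks, and each is defined by collecting known formulas. The application in \cite{ml} also condenses two large surveys into $116$ pseudo-panel units. This suggests looking for a common class defined by a property: \textit{which measures lose nothing when the data are condensed?} We study this question for condensation into income brackets.\\

\noindent The classical answers fix the content of the table in advance. Shorrocks \cite{sh84} showed that a relative inequality index that can be recovered from the size, the mean and the index of arbitrary groups is a transform of a generalized entropy. Foster and Shorrocks \cite{fs} obtained the counterpart for poverty. For groups that do not overlap, Ebert \cite{ebert} showed that the Gini index joins the generalized entropies. See \cite{kom} for a recent account of decomposability, and \cite{lh} for its failure in the GPI class. When a table does not determine the index one computes bounds, in a literature that runs from Gastwirth \cite{gast} to Banks, Glinnan and Komarova \cite{bgk}. These results do not say what a third, a fourth or a hundredth freely chosen column would make possible. To our knowledge that question has not been answered for brackets.\\

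\noindent We answer it for every number of columns, for replication-invariant indices that are analytic in the weights and the ordered incomes. The columns are arbitrary functions of the bracket, subject only to continuity in the weights. Such an index has an exact table if and only if it is a function of finitely many quantities
\begin{equation}\label{om}
\mathbb{E}\left[f_1(X_{1:r})\,f_2(X_{2:r})\cdots f_r(X_{r:r})\right],
\end{equation}
where $X_{1:r}\le\dots\le X_{r:r}$ are the order statistics of $r$ independent draws. With $k$ columns one can take $r\le k$. The measures (\ref{tlim}) use $r=1$, those of Gini, Sen and Shorrocks use $r\le2$, and the Kakwani measure of integer order $\ell$ uses $r\le\ell+1$. A Kakwani measure of non-integer order has no exact table of any finite width. For scale-invariant indices that are smooth but not analytic, we prove the representation locally.\\

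\noindent The method is to insert a light bracket between a poorer and a richer group, and to expand the index in the weight of that bracket. Replication invariance forces the table to determine every term of the expansion. The terms turn out to be iterated integrals in the sense of Chen \cite{chen}, and they generate a Hopf algebra whose number of generators is bounded by the width of the table. Reading a finite-dimensional Lie algebra off such an expansion is an idea from nonlinear realization theory, see Fliess \cite{fliess}. There the input signals are given. Here the functions $f_i$ and the bound on $r$ have to be derived.\\

\noindent Section \ref{sec2} recalls the tools and states the hypotheses. Section \ref{sec3} contains the theorems and their application to the ratio $R$. The proofs are in Section \ref{sec4}, and Section \ref{sec5} lists exact tables for the usual measures.

\section{Ordered moments and bracket tables}\label{sec2}

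\subsection{A reminder on iterated integrals}

Let $E\subset(0,\infty)$ be an open interval. A \textit{population} is a non-zero measure $\mu=\sum_{i=1}^n m_i\delta_{x_i}$ with weights $m_i\ge0$ and incomes $x_1\le\dots\le x_n$ in $E$. Its size is $|\mu|=\sum m_i$, and $Q_\mu(s)$ is the income at rank $s\in(0,|\mu|)$. We write $\mu\prec\nu$ when the support of $\mu$ lies strictly below that of $\nu$.

For functions $f_1,\dots,f_r$ on $E$, called \textit{letters}, put
\begin{equation}\label{iter}
[f_1\cdots f_r](\mu)=\int_{0<s_1<\dots<s_r<|\mu|}\ \prod_{j=1}^r f_j(Q_\mu(s_j))\,ds_1\cdots ds_r .
\end{equation}
This is $|\mu|^r/r!$ times the expectation (\ref{om}) under $\mu/|\mu|$. An \textit{ordered moment of degree $r$} is a finite linear combination of such quantities. The constant letter $\one$ gives $[\one](\mu)=|\mu|$, and the empty word has value $1$.

Two classical identities follow by splitting the domain of integration \cite{chen,ree}. The \textit{shuffle identity} says that the product $[w][w']$ is the sum of $[w'']$ over all interleavings $w''$ of the words $w$ and $w'$. \textit{Chen's identity} says that, for $\mu\prec\nu$,
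\begin{equation}\label{chen}
[f_1\cdots f_r](\mu+\nu)=\sum_{j=0}^r[f_1\cdots f_j](\mu)\,[f_{j+1}\cdots f_r](\nu).
\end{equation}

Let $V$ be a finite-dimensional space of analytic functions on $E$. We regard $w\in V^{\otimes r}$ both as a combination of words and as a function on $E^r$. The space $\mathrm{Sh}(V)=\bigoplus_{r\ge0}V^{\otimes r}$ is a commutative graded bialgebra. Its product is the shuffle, and its coproduct cuts a word in two as in (\ref{chen}).

The algebra map $w\mapsto[w]$ is injective, even if we only use populations in a given subinterval. Indeed homogeneity separates the degrees, and for $w\in V^{\otimes r}$ and $y_1<\dots<y_r$ the coefficient of $m_1\cdots m_r$ in $[w](\sum m_i\delta_{y_i})$ is $w(y_1,\dots,y_r)$.

We use the theorems of Hopf--Leray and Milnor--Moore in the following form, see \cite{mm} and \cite[\S 3.8]{cartier}.

\begin{quoted}
Let $\mathcal A=\bigoplus_{r\ge0}\mathcal A_r$ be a commutative graded real bialgebra with $\mathcal A_0=\mathbb R$ and every $\mathcal A_r$ finite-dimensional. Then $\mathcal A$ is a Hopf algebra, and it is a polynomial algebra on homogeneous generators. Its graded dual $\mathcal A^*$ is the enveloping algebra of the Lie algebra $\mathfrak g=\bigoplus_{r\ge1}\mathfrak g_r$ of those elements of $\mathcal A^*$ that vanish on $\mathcal A_0$ and on all products of two elements of positive degree. In particular, the generators of degree $r$ give a basis of the dual of $\mathfrak g_r$.
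\end{quoted}

\subsection{Exact tables}

An \textit{index} is a real function $T$ of the population. We work with a family $\mathcal T$ of indices, which may have one member.

\begin{definition}
A table with $k$ columns is a map $S$ from populations to $\mathbb R^k$ such that, for fixed $x_1<\dots<x_n$, the map $m\mapsto S(\sum m_i\delta_{x_i})$ is continuous on a dense open subset of $(0,\infty)^n$. The row of a bracket $\mu$ consists of its lowest income, its highest income, its size and $S(\mu)$.

The table is exact for $\mathcal T$ if, for all $q$, all $\mu_1\prec\dots\prec\mu_q$ and all $T\in\mathcal T$, the rows of $\mu_1,\dots,\mu_q$ determine $T(\mu_1+\dots+\mu_q)$.
\end{definition}

\noindent The limits and the size of a bracket are thus not counted as columns. Quantiles are allowed as columns, and nothing is assumed about the rule that recovers $T$. Some continuity is needed, since otherwise one real number could encode a whole bracket.\\

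\noindent Put $T_n(m,x)=T(\sum m_i\delta_{x_i})$ on
$$D_n=\{(m,x): m\in[0,\infty)^n\setminus\{0\},\ x_1\le\dots\le x_n \text{ in } E\},$$
and let $\Omega_n$ be the part of $D_n$ where $m_1>0$ and $m_n>0$. Smooth (or analytic) on $\Omega_n$ means locally the restriction of a $C^\infty$ (or real-analytic) function. The first hypothesis concerns replication.

\medskip
\noindent (H1) If $T\in\mathcal T$ and $t>0$, then $\mu\mapsto T(t\mu)$ belongs to $\mathcal T$.

\medskip
\noindent The next two concern regularity, and are required for all $n$ and all $T\in\mathcal T$.

\medskip
\noindent (H2) $T_n$ is smooth on $\Omega_n$. Moreover $T_n$ and its gradient in $x$ are continuous on $D_n$.

\medskip
\noindent (H3) $T_n$ is analytic on $\Omega_n$.

\medskip
\noindent The last one concerns the monetary unit. Let $\theta_*\mu$ be $\mu$ with all incomes multiplied by $\theta$.

\medskip
\noindent (H4) $E=(0,\infty)$, and if $T\in\mathcal T$ and $\theta>0$, then $\mu\mapsto T(\theta_*\mu)$ belongs to $\mathcal T$.

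\medskip
\noindent A \textit{relative} index is one that is invariant under replication and scaling. It satisfies (H1) and (H4). Hypotheses (H1)--(H3) hold for the generalized entropies $GE_\alpha$, including the mean logarithmic deviation $GE_0$ and Theil's $GE_1$. They also hold for the measures of Atkinson, Champernowne, Kolm, Gini and Bonferroni.

For a poverty index we take $E=(0,Z)$ and the family
\begin{equation}\label{fam}
J_b(\mu)=J(\mu+b\delta_Z),\qquad b>0,
\end{equation}
where $\mu$ describes the poor and $b$ is the weight of the non-poor. This family satisfies (H1)--(H3) for the Foster--Greer--Thorbecke (FGT), Sen, Shorrocks and Kakwani measures, of any positive real order.

\section{Results and commentaries} \label{sec3}

\subsection{Notations}

A \textit{Chen system of width $d$} is a vector $P=(P_0,\dots,P_d)$ of ordered moments, with $P_0(\mu)=|\mu|$, for which there is a polynomial map $\star$ such that
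$$P(\mu+\nu)=P(\mu)\star P(\nu)\qquad\text{whenever }\mu\prec\nu .$$
By (\ref{chen}), finitely many words, together with all their consecutive subwords and the size, form a Chen system.

We write $Y=X/\mathbb EX$ for the relative income, $Y'$ for an independent copy of $Y$, and $L$ for the Lorenz curve. Put $\varphi_\alpha(y)=(y^\alpha-1)/\alpha$ and $\varphi_0=\log$. A space of functions on $(0,\infty)$ is \textit{scale-stable} if it is preserved by every map $f\mapsto f(\theta\,\cdot)$.

\subsection{Main Theorems}

The first theorem is the characterization.

\begin{theorem}\label{th1}
Let $\mathcal T$ satisfy (H1), (H2) and (H3), and let $k\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal T$ has an exact table with $k$ columns.
\item[(ii)] There is a Chen system $P$ of width $d\le k$ such that every $T\in\mathcal T$ is a function of $P$.
\end{itemize}
In that case $P$ can be chosen with the following properties.
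\begin{itemize}
\item[(a)] Its letters are analytic, its components are algebraically independent, and $P_1,\dots,P_d$ have degree at most $d$.
\item[(b)] $(\mathbb R^{d+1},\star)$ is a nilpotent Lie group.
\item[(c)] Every exact table for $\mathcal T$ has at least $d$ columns, and the row of $\mu$ in any such table determines $P(\mu)$.
\end{itemize}
In particular, $\mathcal T$ has an exact table if and only if its members are functions of one finite set of ordered moments.
\end{theorem}

\noindent The second shows that, under a change of unit, smoothness is enough to force the same structure locally.

\begin{theorem}\label{th2}
Let $\mathcal T$ satisfy (H1), (H2) and (H4), and have an exact table with $k$ columns. Then there is a Chen system $P$ of width $d\le k$ that satisfies (a) and (b), and has the following two properties.
\begin{itemize}
\item[(d)] Its letters are linear combinations of real and imaginary parts of the functions $x^z(\log x)^j$, with $z\in\mathbb C$ and $j\ge0$ an integer.
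\item[(e)] Let $T\in\mathcal T$ and $n\ge2$. At every point with positive weights and $x_1<\dots<x_n$, the differential of $T$ in $(m,x)$ is a linear combination of those of $P_0,\dots,P_d$. On a dense open set of such points, $T$ is locally a smooth function of $P$.
\end{itemize}
\end{theorem}

\noindent The third makes the first two cases explicit. Part (1) is the list found by Ebert \cite{ebert}, obtained here without assuming that the second column is the index itself.

\begin{theorem}\label{th3}
Let $I$ be a relative index satisfying (H2) and (H3).

\noindent (1) $I$ has an exact table made of the mean and one more column if and only if it is a function of one $GE_\alpha$, $\alpha\in\mathbb R$, or a function of the Gini index.

\noindent (2) $I$ has an exact table made of the mean and two more columns if and only if it is a function of one of the following pairs:
\begin{itemize}
\item[(A)] $\mathbb Ef(Y)$ and $\mathbb Eg(Y)$, where $f,g$ are analytic and $\mathrm{span}(\one,x,f,g)$ is scale-stable;
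\item[(B)] one $GE_\alpha$ and, with the same $\alpha$, one of
$$\mathbb E|Y-Y'|,\qquad \mathbb E|\varphi_\alpha(Y)-\varphi_\alpha(Y')|,\qquad \mathbb E\big[YY'\,|\varphi_{\alpha-1}(Y)-\varphi_{\alpha-1}(Y')|\big];$$
\item[(C)] the Gini index and one of $\int_0^1(1-p)L(p)\,dp$ and $\int_0^1L(p)^2\,dp$.
\end{itemize}
\end{theorem}

\noindent The fourth treats the GPI, with no differentiability assumption.

\begin{theorem}\label{th4}
In (\ref{gpi}), let $\gamma$ be continuous and non-constant on $(0,Z)$, and let $c(H,\cdot)$ be continuous and integrable on $(0,H)$ for each $H\in(0,1)$. Let $k\ge1$. The family (\ref{fam}) has an exact table with $k$ columns if and only if $c(H,\cdot)$ is a polynomial of degree less than $k$ for every $H\in(0,1)$.
\end{theorem}

\subsection{Commentaries and applications}

\subsubsection{The two classes} The Kakwani weight of order $\ell$ is $(\ell+1)(1-p/H)^\ell$. By Theorem \ref{th4} it needs exactly $\ell+1$ columns when $\ell$ is an integer, and no finite number suffices otherwise. Every Theil-like measure has an exact table with two columns, and for that table $\star$ is ordinary addition. The difference between the classes (\ref{tlim}) and (\ref{gpi}) thus appears as the non-commutativity of $\star$.

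\subsubsection{A measure outside both classes} For a bracket of size $N$, put $M(s)=\int_0^sQ_\mu$ and
$$M=M(N),\qquad A=\int_0^NM(s)\,ds,\qquad \Lambda=\int_0^NM(s)^2\,ds.$$
Merging it with a richer bracket, marked by primes, gives
$$\big(N+N',\ \ M+M',\ \ A+A'+MN',\ \ \Lambda+\Lambda'+2MA'+M^2N'\big).$$
The Gini index is $1-2A/(NM)$. The index $1-3\Lambda/(NM^2)=1-3\int_0^1L^2$ respects the Lorenz order and vanishes at equality. It is the last entry of Theorem \ref{th3}.

\subsubsection{The ratio of the variations} Forming $R$ does not help an index that has no exact table. Suppose the tables of the two periods determine $R$, and let $\mu,\mu'$ have the same table. For every reference population $\nu$ with $I(\nu)\notin\{I(\mu),I(\mu')\}$, the values of $(I,J)$ at $\nu,\mu,\mu'$ are collinear. Unless all these reference values lie on one line, $I$ and $J$ therefore agree at $\mu$ and $\mu'$.

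In the other direction, tables can carry the standard error of $R$ as well as its value. For a distribution $G$, define ordered moments by (\ref{iter}) with the quantile function $Q$ of $G$. Let $[w]_a^b$ be the same integral over ranks in $(a,b)$. For $w=f_1\cdots f_r$ put
\begin{equation}\label{psi}
\psi_w(s)=\sum_{j=1}^r[f_1\cdots f_{j-1}]_0^s\ f_j(Q(s))\ [f_{j+1}\cdots f_r]_s^1 .
\end{equation}

\begin{theorem}\label{th5}
Let $P$ be a finite vector of words with Borel letters that are square integrable under $G_1$ and $G_2$. Let $I=\Phi_I(P)$ and $J=\Phi_J(P)$, with $\Phi_I,\Phi_J$ continuously differentiable near $P(G_1)$ and $P(G_2)$, and suppose $\Delta I\ne0$. Let $R_n$ be computed from two independent i.i.d. samples of size $n$. Then
$$\sqrt n\,(R_n-R)\longrightarrow_d\mathcal N(0,\Gamma),\qquad \Gamma=\frac1{(\Delta I)^2}\sum_{i=1}^2a_i^{t}\,C(G_i)\,a_i .$$
Here $a_i=(\nabla\Phi_J-R\,\nabla\Phi_I)(P(G_i))$, and $C(G)$ is the covariance matrix of the $\psi_w(s)$ for $s$ uniform on $(0,1)$. The plug-in estimate $\Gamma_n$ is consistent. There is a finite set of columns, independent of $n$ and of the brackets, for which the tables of the two samples determine $R_n$ and $\Gamma_n$ exactly.
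\end{theorem}

\noindent The limit law is a standard consequence of Hoeffding's theorem \cite{hoef}; the last sentence is what the ordered moments add. For a true panel, the variance in \cite{ml} also involves the copula of the two periods, which separate tables do not record.

\subsubsection{Scope} Theorems \ref{th1}--\ref{th3} do not cover indices with kinks, such as the Pietra index or quantile shares. Their regularity assumptions are stronger than those of \cite{sh84}, which uses no derivatives. We do not know whether the local representation of Theorem \ref{th2} can always be made global.

\section{Proofs of the theorems} \label{sec4}

\noindent In the four lemmas, $\mathcal T$ has an exact table with $k$ columns and satisfies (H1), (H2) and at least one of (H3) and (H4).

The letter $B$ denotes a non-empty open interval with compact closure in $E$. A \textit{frame} around $B$ is a pair of populations $(\lambda,\rho)$ supported strictly below and strictly above $\overline B$, respectively. An \textit{observable} is a function
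$$F(\mu)=T(\lambda+\mu+\rho),\qquad T\in\mathcal T,$$
where $\mu$ is zero or a population in $B$. Let $\mathcal O(B)$ be the linear span of the observables and of the size. The row of $\mu$ determines $F(\mu)$ for every $F\in\mathcal O(B)$. Since $\lambda+t\mu+\rho=t(\lambda/t+\mu+\rho/t)$, hypothesis (H1) gives
\begin{equation}\label{dil}
F\in\mathcal O(B),\ t>0\quad\Longrightarrow\quad F(t\,\cdot)\in\mathcal O(B).
\end{equation}
Define the kernels and the Taylor terms of $F$ by
$$K_r^F(y_1,\dots,y_r)=\partial_{t_1}\cdots\partial_{t_r}F\Big(\sum_i t_i\delta_{y_i}\Big)\Big|_{t=0},$$
$$F_r(\mu)=\frac1{r!}\,\frac{d^r}{dt^r}F(t\mu)\Big|_{t=0}=\frac1{r!}\int K_r^F\,d\mu^{\otimes r}.$$
By (H2), $K_r^F$ is smooth on $\{y_1\le\dots\le y_r\}$. We often use the fact that a finite-dimensional space of functions is closed under pointwise limits.

\begin{lemma}\label{l1}
Fix $y_1<\dots<y_n$ in $B$. Take any $k+2$ functions, each of which is an element of $\mathcal O(B)$ or a Taylor term of one. Their Jacobian matrix with respect to the weights of $\sum m_i\delta_{y_i}$ has rank at most $k+1$ on $[0,\infty)^n$.
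\end{lemma}

\begin{proof}
Take elements of $\mathcal O(B)$ first. If the rank is $k+2$ somewhere, it is so on an open set of positive weights on which $S$ is continuous. Freeze all but $k+2$ suitable weights. By the inverse function theorem, our functions are jointly injective on an open subset of $\mathbb R^{k+2}$. The limits of the bracket are constant there, so exactness makes $(|\mu|,S(\mu))$ a continuous injection of that set into $\mathbb R^{k+1}$. This contradicts invariance of domain.

By (\ref{dil}), the differences
$$\frac1{r!\,\varepsilon^r}\sum_{j=0}^r(-1)^{r-j}\binom rj F\big((j+1)\varepsilon\mu\big)$$
belong to $\mathcal O(B)$. As $\varepsilon\downarrow0$ they converge to $F_r$, together with their derivatives in $m$. The bound on the rank passes to the limit.
\end{proof}

\begin{lemma}\label{l2}
Every kernel $K_1^F$, for every $B$, extends to an analytic function on $E$. These extensions span a space $V$ of dimension at most $k+1$ that contains $\one$. Under (H4), $V$ is scale-stable and its elements have the form (d).
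\end{lemma}

\begin{proof}
Let $V(B)=\{K_1^F:F\in\mathcal O(B)\}$. It contains $\one$, which is the kernel of the size. Lemma \ref{l1} at $m=0$ gives $\dim V(B)\le k+1$.

\textit{Assume (H3).} Let $B'\subset B$, and let $F$ be an observable with frame $(\lambda,\rho)$ around $B'$. Choose $a,b\in E$ such that $(a,b)$ contains $\overline B$ and both supports. For $0<u\le1$, move the incomes of $\lambda$ by $x\mapsto a+u(x-a)$ and those of $\rho$ by $x\mapsto b+u(x-b)$. This gives observables $F^u\in\mathcal O(B')$ with $F^1=F$. For small $u$, $F^u$ is the restriction of an element of $\mathcal O(B)$. At fixed points of $B'$, the kernels of $F^u$ are analytic in $u$.

Hence every linear relation between finitely many values that holds throughout $V(B)|_{B'}$ also holds for $K_1^F$. As $V(B)$ is finite-dimensional, $K_1^F\in V(B)|_{B'}$. The restriction map $V(B)\to V(B')$ is therefore onto, and it is injective by analyticity. Letting $B$ increase to $E$ gives $V$.

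\textit{Assume (H4).} If $F$ is an observable on $B$, then $\mu\mapsto F(\theta_*\mu)$ is an observable on $\theta^{-1}B$. For $\theta$ near $1$ it is also an observable on $B$, since a frame stays away from $\overline B$. Thus $K_1^F(\theta\,\cdot)\in V(B)$ for $\theta$ near $1$. Differentiating in $\theta$ shows that $x\,d/dx$ preserves $V(B)$. The elements of $V(B)$ then solve a linear differential equation with constant coefficients in $\log x$. So they have the form (d), and they extend to a scale-stable space on $(0,\infty)$.

For the extended spaces we have $V(\theta B)=V(B)$, and $V(B)\subset V(B')$ when $B'\subset B$. Choose $B_0$ with $\dim V(B_0)$ maximal. Any $B$ contains an interval $B'$ such that $\theta B'\subset B_0$ for some $\theta$. Then $V(B)\subset V(B')=V(\theta B')=V(B_0)$, so $V=V(B_0)$.
\end{proof}

\begin{lemma}\label{l3}
For $F\in\mathcal O(B)$ and $r\ge1$ there is a unique $w_r^F\in V^{\otimes r}$ that equals $K_r^F$ on $\{y_1\le\dots\le y_r\}\cap B^r$. Hence $F_r=[w_r^F]$.

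Put $W_r(B)=\{w_r^F:F\in\mathcal O(B)\}$ and $W_r=\sum_BW_r(B)$. For any $B_1,\dots,B_q$ there is a $B$ with $W_r(B_i)\subset W_r(B)$ for all $i$ and $r$. Under (H3), $W_r(B)=W_r$ for every $B$. Under (H4), $W_r$ is preserved by scaling all variables by the same factor.
\end{lemma}

\begin{proof}
Let $F$ be an observable, and let $y_1<\dots<y_r$ vary in small intervals with disjoint closures. As a function of $y_j$, the kernel $K_r^F$ is a mixed derivative at $t=0$ of the first kernel for the frame
$$\Big(\lambda+\sum_{i<j}t_i\delta_{y_i},\ \ \rho+\sum_{i>j}t_i\delta_{y_i}\Big).$$
It therefore lies in $V$. In each interval, choose points whose evaluations form a basis of $V^*$. Interpolating at these points in one variable after another shows that $K_r^F$ agrees with an element of $V^{\otimes r}$ on the product of the intervals. By analyticity this element is unique, and it is the same throughout the connected set $\{y_1<\dots<y_r\}\cap B^r$. Continuity extends the equality to ties.

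Under (H3), let $B'\subset B$ and use the observables $F^u$ of Lemma \ref{l2}. The coordinates of $w_r^{F^u}$ are fixed linear combinations of finitely many kernel values, so they are analytic in $u$. The tensor lies in $W_r(B)$ for small $u$, hence for $u=1$. Thus $W_r(B')=W_r(B)$, and this space does not depend on $B$.

Under (H4), the tensor $w_r^F(\theta\,\cdot)$ lies in $W_r(B)$ for $\theta$ near $1$. It is analytic in $\theta$, so this holds for all $\theta>0$. It follows that $W_r(\theta B)=W_r(B)$. Since $W_r(B)$ increases as $B$ shrinks, any $B$ that has a scaled copy inside each $B_i$ will do.
\end{proof}

\begin{lemma}\label{l4}
Let $\mathcal A$ be the subalgebra of $\mathrm{Sh}(V)$ generated by the spaces $W_r$. It is a sub-bialgebra, and it is a polynomial algebra on $d+1\le k+1$ homogeneous generators. These can be chosen to form a Chen system $P$ satisfying (a) and (b). The Lie algebra $\mathfrak g$ of $\mathcal A$ is generated by $\mathfrak g_1=V^*$.
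\end{lemma}

\begin{proof}
\textit{Step 1: the coproduct.} Let $F$ be an observable, $r\ge2$ and $y\in B$. The tensor $w_r^F(y,\cdot)$ is the derivative at $t=0$ of the tensor of degree $r-1$ for the frame $(\lambda+t\delta_y,\rho)$. So it lies in $W_{r-1}$. Likewise $w_r^F(\cdot,y)\in W_{r-1}$. Evaluations at points of $B$ span $V^*$. Contracting the first or the last letter with any linear form therefore maps $W_r$ into $W_{r-1}$. Iterating, we get for $0<i<r$
$$W_r\subset(W_i\otimes V^{\otimes(r-i)})\cap(V^{\otimes i}\otimes W_{r-i})=W_i\otimes W_{r-i}.$$
Hence $\mathcal A$ is a sub-bialgebra. By the structure theorem, it is a polynomial algebra on homogeneous generators.

\textit{Step 2: the number of generators.} This number is the transcendence degree of $\mathcal A$. If it exceeded $k+1$, some $k+2$ elements $v_0,\dots,v_{k+1}$ of $\bigcup_rW_r$ would be algebraically independent. By Lemma \ref{l3}, the $[v_j]$ are Taylor terms of elements of $\mathcal O(B)$ for a single $B$.

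For a finite set $\mathcal Y\subset B$, the $[v_j]$ are polynomials in the weights of a population supported by $\mathcal Y$. Let $\mathfrak p_{\mathcal Y}\subset\mathbb R[z_0,\dots,z_{k+1}]$ be the prime ideal of their relations. These ideals decrease as $\mathcal Y$ grows. Their intersection is zero, because $w\mapsto[w]$ is injective. Chains of prime ideals in this ring have bounded length, so one of the ideals is minimal in the family. It then equals the intersection.

On that $\mathcal Y$, the $[v_j]$ are algebraically independent polynomials. By the Jacobian criterion they have rank $k+2$ at some point of the positive orthant, which contradicts Lemma \ref{l1}.

\textit{Step 3: the Chen system.} Since $\mathcal A_1=V$, we may take the letter $\one$ as one generator. Let $P_0,\dots,P_d$ be the ordered moments given by the generators. By Step 1 and (\ref{chen}), they form a Chen system. Its law $\star$ is that of the group of characters of the Hopf algebra $\mathcal A$, identified with $\mathbb R^{d+1}$ through their values at the generators. The Lie algebra $\mathfrak g$ of this group is positively graded and finite-dimensional, hence nilpotent.

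\textit{Step 4: the degrees.} As $\mathcal A$ is a subcoalgebra of $\mathrm{Sh}(V)$, the algebra $\mathcal A^*=U(\mathfrak g)$ is a quotient of the tensor algebra of $V^*$. It is thus generated by $\mathfrak g_1=V^*$. By the Poincar\'e--Birkhoff--Witt theorem, $\mathfrak g_1$ generates $\mathfrak g$ as a Lie algebra, so $\mathfrak g_{j+1}=[\mathfrak g_1,\mathfrak g_j]$. If there is a generator of degree $r\ge2$, then $\dim\mathfrak g_1\ge2$ and $\mathfrak g_2,\dots,\mathfrak g_r$ are all non-zero. Hence $d+1\ge r+1$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem \ref{th1}.}
If (ii) holds, take $P_1,\dots,P_d$ as columns, padded with zeros, and merge the rows by $\star$.

Assume (i), and take $P$ from Lemma \ref{l4}. Suppose that $P(\mu)=P(\mu')$. Choose $B$ containing both supports, and a frame $(\varepsilon\delta_a,\varepsilon\delta_b)$ around $B$. Let $F$ be the observable given by this frame and by $T\in\mathcal T$. Each $F_r=[w_r^F]$ is a polynomial in $P$. So $t\mapsto F(t\mu)$ and $t\mapsto F(t\mu')$ have the same Taylor series at $0$. Both are analytic on $[0,\infty)$, hence they agree at $t=1$:
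$$T(\varepsilon\delta_a+\mu+\varepsilon\delta_b)=T(\varepsilon\delta_a+\mu'+\varepsilon\delta_b).$$
Letting $\varepsilon\downarrow0$ gives $T(\mu)=T(\mu')$ by (H2). This proves (ii), (a) and (b).

The algebra $\mathcal A$ depends only on $\mathcal T$, so Lemma \ref{l4} bounds $d$ by the number of columns of any exact table. Suppose that $\mu$ and $\mu'$ have the same row in such a table, and let $B$ contain their supports. By (\ref{dil}), $F(t\mu)=F(t\mu')$ for all $F\in\mathcal O(B)$ and $t>0$. Thus $[w](\mu)=[w](\mu')$ for all $w\in W_r(B)=W_r$, and so $P(\mu)=P(\mu')$. This is (c).

The last assertion follows because finitely many words can be completed to a Chen system. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th2}.}
Take $P$ from Lemma \ref{l4}. Only (e) remains to be proved. Fix $T\in\mathcal T$ and $\mu=\sum_{i=1}^nm_i\delta_{x_i}$ as in (e). Write $\mu_{<i}$, $\mu_{\le i}$ and $\mu_{>i}$ for the partial sums.

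\textit{Step 1: a linear form attached to a frame.} Let $U$ be a linear combination of $T,P_0,\dots,P_d$. It satisfies (H2). For any frame, the tensors $w_r$ of $\nu\mapsto U(\lambda+\nu+\rho)$ lie in $\mathcal A_r$. This follows from Lemma \ref{l3} for $T$, and from (\ref{chen}) and Lemma \ref{l4} for the $P_j$. Define $\xi^U\in\mathfrak g^*$ by
$$\xi^U(\zeta)=\langle\zeta,w_r\rangle,\qquad \zeta\in\mathfrak g_r .$$
As a function of $\nu$, $P_j(\lambda+\nu+\rho)$ is $P_j(\nu)$ plus terms of lower degree. So $\xi^{P_0},\dots,\xi^{P_d}$ is a basis of $\mathfrak g^*$. We may therefore choose constants $c_j$ such that
$$U=T-\sum_jc_jP_j$$
has $\xi^U=0$ at the frame $(\mu_{\le1},\mu_{>1})$. We will show that the differential of $U$ vanishes at $\mu$.

\textit{Step 2: moving the frame through an atom.} Fix $i$. For small $h>0$, let $w_r(a,b,h)$ be the tensors of $U$ at the frame
$$\big(\mu_{<i}+a\delta_{x_i},\ \ b\delta_{x_i+h}+\mu_{>i}\big).$$
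Here $a,b\ge0$, with $a>0$ if $i=1$ and $b>0$ if $i=n$. Let $w_0$ be the value of $U$ at the sum of the two parts.

An element of the finite-dimensional space $V^{\otimes r}$ of analytic functions is a fixed linear function of finitely many of its derivatives at $(x_i,\dots,x_i)$. For $w_r(a,b,h)$, these derivatives are partial derivatives of $U_{n+r+1}$ at a point of $\Omega_{n+r+1}$. By (H2), $w_r(a,b,h)$ therefore extends smoothly to $h=0$, with values in $\mathcal A_r$.

Increasing $a$ inserts weight at the left end of the gap, and increasing $b$ inserts weight at its right end. The kernels are continuous up to these ends, so
\begin{equation}\label{ends}
\partial_aw_r=w_{r+1}(x_i,\cdot),\qquad \partial_bw_r=w_{r+1}(\cdot,x_i+h),\qquad r\ge0 .
\end{equation}
These identities persist at $h=0$. Let $\xi_s$ be the linear form built from the tensors $w_r(s,m_i-s,0)$, and let $e\in\mathfrak g_1$ be evaluation at $x_i$. The product of $\mathcal A^*$ is dual to the cutting of words. For $\zeta\in\mathfrak g_r$, (\ref{ends}) thus gives
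$$\frac d{ds}\,\xi_s(\zeta)=\langle e\zeta-\zeta e,\,w_{r+1}\rangle=\xi_s([e,\zeta]).$$
This is a linear differential equation in the finite-dimensional space $\mathfrak g^*$. If $\xi_s$ vanishes for one admissible $s$, it vanishes for all of them.

For $i<n$, the form at $s=m_i$ is that of the frame $(\mu_{\le i},\mu_{>i})$. For $i>1$, the form at $s=0$ is that of $(\mu_{\le i-1},\mu_{>i-1})$, because the kernels converge at fixed points of $(x_{i-1},x_i)$ as $h\downarrow0$. Starting from Step 1, we conclude that $\xi_s=0$ in every atom. In particular $w_1(s,m_i-s,0)=0$ for all $i$ and $0<s<m_i$.

\textit{Step 3: the differential.} By (\ref{ends}) with $r=0$, we have $\partial U/\partial m_i=w_1(x_i)=0$. Next put $g(s,h)=w_0(s,m_i-s,h)$. By (\ref{ends}), $\partial_sg=w_1(x_i)-w_1(x_i+h)$. Hence
$$\partial_s\partial_hg(s,0)=-w_1'(x_i)=0,\qquad 0<s<m_i .$$
So $\partial_hg(s,0)$ is constant on $(0,m_i)$, and by (H2) it is continuous on $[0,m_i]$. It equals $0$ at $s=m_i$ and $\partial U/\partial x_i$ at $s=0$. Thus $dU=0$ at $\mu$.

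Finally, the analytic map $P$ has maximal rank on a dense open set. There the constant rank theorem shows that $T$ is locally a smooth function of $P$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th3}.}
Let $\mathcal T$ consist of $I$ and the positive multiples of the total income $[x]$. It satisfies (H1)--(H4), and a table that contains the mean and is exact for $I$ is exact for $\mathcal T$. Then $V$ contains $\one$ and $x$, the algebra $\mathcal A$ is preserved by scaling, and $I$ is a function of the generators of $\mathcal A$. Since $I$ is relative, we may evaluate these at size $1$ and mean $1$.

As $\mathfrak g_1$ generates $\mathfrak g$, the sequence $(\dim\mathfrak g_1,\dim\mathfrak g_2,\dots)$ is $(2)$, $(3)$ or $(2,1)$ when there are two columns. With three columns it can also be $(4)$, $(3,1)$ or $(2,1,1)$.

\textit{Generators of degree one only.} In case $(2)$ the index is constant, and case $(4)$ gives (A). If $\dim V=3$, then $x\,d/dx$ has eigenvalues $0,1,\alpha$ on $V$, with $\alpha$ real. So $V=\mathrm{span}(\one,x,f)$, where $f=x^\alpha$ if $\alpha\notin\{0,1\}$, $f=\log x$ if $\alpha=0$, and $f=x\log x$ if $\alpha=1$. In each case $\mathbb Ef(Y)$ is an affine function of $GE_\alpha$. This settles case $(3)$.

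\textit{One generator of degree two.} The products of letters span the symmetric tensors. The new generator may thus be taken in $\Lambda^2V$, where it spans a line preserved by scaling. When $v/u$ is increasing and $u>0$,
$$[uv]-[vu]=\tfrac12\,\mathbb E\,|u(Y)v(Y')-v(Y)u(Y')| .$$
In case $(2,1)$ the only line is $\one\wedge x$, which gives the Gini index.

In case $(3,1)$ with $\alpha\notin\{0,1\}$, the tensors $\one\wedge x$, $\one\wedge x^\alpha$ and $x\wedge x^\alpha$ have the distinct scaling exponents $1$, $\alpha$ and $1+\alpha$. They therefore span the only invariant lines. If $\alpha\in\{0,1\}$, the exponent $1$ has a Jordan block of size two with eigenvector $\one\wedge x$. The only other invariant line is $\one\wedge\log x$ for $\alpha=0$, and $x\wedge x\log x$ for $\alpha=1$. This gives (B).

\textit{A generator of degree three.} In case $(2,1,1)$ we have $V=\mathrm{span}(\one,x)$ and $\mathcal A_2=V^{\otimes2}$. The words $\one\one\one$ and $xxx$ are multiples of shuffle products. Among the words with a single $x$, the shuffle products span the plane generated by
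$$2\,\one\one x+\one x\one\qquad\text{and}\qquad\one x\one+2\,x\one\one,$$
which does not contain $x\one\one$. Exchanging the two letters gives the corresponding plane for words with two $x$'s, and it does not contain $xx\one$. The quotient of $V^{\otimes3}$ by the products thus has the basis $x\one\one$, $xx\one$, with scaling exponents $1$ and $2$. The generator spans an invariant line of this quotient, so it can be taken to be one of these two words. We obtain (C), because
$$[x\one\one]=\int_0^1(1-p)L(p)\,dp,\qquad [xx\one]=\frac12\int_0^1L(p)^2\,dp .$$

Conversely, in each case the generators just listed form a Chen system by (\ref{chen}). Their values at $\mu$ determine their values at the normalized population, because they are homogeneous in the weights and their span is preserved by scaling. They give the required table. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th4}.}
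Put $N=|\mu|+b$ and $H=|\mu|/N$. Then
$$J_b(\mu)=\frac1N\int_0^{|\mu|}c(H,s/N)\,\gamma(Q_\mu(s))\,ds .$$
If each $c(H,\cdot)$ is a polynomial of degree less than $k$, then $J_b$ is a function of the size and of
\begin{equation}\label{cols}
\int_0^{|\mu|}s^j\gamma(Q_\mu(s))\,ds=j!\,[\one^j\gamma](\mu),\qquad 0\le j<k,
\end{equation}
where $\one^j$ denotes the letter $\one$ repeated $j$ times. These form a Chen system of width $k$.

Conversely, take an exact table with $k$ columns and fix $H$. Let $W$ be the span of the functions $s\mapsto c(H,a+ts)$ on $(0,1)$, for $a,t>0$ with $a+t<H$. We claim that $\dim W\le k$. Otherwise, for some pairs $(a_i,t_i)$, $1\le i\le k+1$, we have
$$\det\big(c(H,a_i+t_is_j)\big)\ne0$$
on a non-empty open set of points $0<s_1<\dots<s_{k+1}<1$.

Choose $y_0<\dots<y_{k+1}$ in $(0,Z)$ with distinct values of $\gamma$. Consider the brackets on these incomes with cumulative shares $s_1,\dots,s_{k+1}$. The weights for which the determinant is non-zero form an open cone, so they meet the dense open set on which $S$ is continuous. Fix the size $M$ of a point in the intersection.

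For each $i$ put $N_i=M/t_i$. Form an observable from $J_b$ with $b=(1-H)N_i$ and a frame with $|\lambda|=a_iN_i$ and $|\rho|=(H-a_i-t_i)N_i$. At fixed size $M$, its derivative in $s_j$ is
$$t_i\,\big(\gamma(y_{j-1})-\gamma(y_j)\big)\,c(H,a_i+t_is_j).$$
These $k+1$ observables are thus locally injective in $s$. Then $S$ is a continuous injection of an open subset of $\mathbb R^{k+1}$ into $\mathbb R^k$, which is impossible. The claim follows.

Let $c_\varepsilon$ be the convolution of $c(H,\cdot)$ with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. For $a\in(\varepsilon,H-\varepsilon)$ and small $t>0$, the function $s\mapsto c_\varepsilon(a+ts)$ lies in $W$. Differentiate $j$ times in $t$ and let $t\downarrow0$. This gives $c_\varepsilon^{(j)}(a)\,s^j\in W$.

Suppose $c_\varepsilon^{(k)}$ is non-zero on some interval. By Rolle's theorem, each lower derivative has finitely many zeros there. For a suitable $a$ we then get $1,s,\dots,s^k\in W$, contrary to the claim. So $c_\varepsilon$ is a polynomial of degree less than $k$ on $(\varepsilon,H-\varepsilon)$. Letting $\varepsilon\downarrow0$ gives the same for $c(H,\cdot)$. \qed

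\bigskip
\noindent\textbf{Proof of Theorem \ref{th5}.}
Consider one period, with empirical distribution $G_n$. Let $\bar f$ be the maximum of the absolute values of the letters. For a word $w$ of length $r$, $[w](G_n)$ is a $V$-statistic whose symmetric kernel is bounded by $\prod_j\bar f(y_j)$. For $q\ge2$,
$$n^{-q}\sum_i\bar f(X_i)^q\le\Big(n^{-2}\sum_i\bar f(X_i)^2\Big)^{q/2}=O_{\mathbb P}(n^{-1}).$$
The terms with a repeated index therefore contribute $O_{\mathbb P}(n^{-1})$, and the $V$-statistic differs from its $U$-statistic by that order.

The kernel is square integrable, and $r$ times its first conditional expectation is (\ref{psi}). Hoeffding's theorem \cite{hoef} gives
$$\sqrt n\,\big(P(G_n)-P(G)\big)\longrightarrow_d\mathcal N\big(0,C(G)\big).$$
The independence of the two samples and the delta method give the limit of $R_n$.

Let $w,w'$ have lengths $r,r'$. We have $\int_0^1\psi_w=r[w]$. In $\psi_w(s)\psi_{w'}(s)$, apply the shuffle identity to the two factors over $(0,s)$ and to the two factors over $(s,1)$, and then integrate in $s$. This shows that $\int_0^1\psi_w\psi_{w'}$ is an ordered moment of degree $r+r'-1$. Its letters are the original ones and products of two of them, and they do not depend on $G$. Hence $C(G)$ is a fixed polynomial in finitely many ordered moments. Completing these and $P$ to a Chen system gives the columns.

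All the new letters are integrable. Let $\bar g$ be their envelope together with $\bar f$. For $q\ge2$,
$$n^{-q}\sum_i\bar g(X_i)^q\le\Big(\frac{\max_i\bar g(X_i)}n\Big)^{q-1}\,\frac1n\sum_i\bar g(X_i)\longrightarrow0\quad\text{a.s.}$$
The law of large numbers for $U$-statistics then gives $C(G_n)\to C(G)$. So $\Gamma_n$ is consistent. \qed

\section{Appendix and tables} \label{sec5}

\noindent Table \ref{tab} lists columns that suffice in addition to the size of the bracket. For the poverty measures, $Z$ is a bracket limit and the columns are needed only below it. By Theorem \ref{th4}, the number of columns shown for each poverty measure is the least possible.

\begin{table}[h!]
\begin{tabular}{l||c|c}
\hline
Measure & Columns & Group \\
\hline\hline
Theil-like (\ref{tlim}) & $[x],\ [h]$ & abelian\\
Gini & $[x],\ [x\one]$ & Heisenberg\\
$1-6\int_0^1(1-p)L(p)\,dp$ & $[x],\ [x\one],\ [x\one\one]$ & Engel\\
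$1-3\int_0^1L(p)^2\,dp$ & $[x],\ [x\one],\ [xx\one]$ & Engel\\
\hline
FGT of positive order & $[\gamma]$ & abelian\\
Sen, Shorrocks, Thon & $[\gamma],\ [\one\gamma]$ & Heisenberg\\
Kakwani, integer order $\ell\ge2$ & $[\one^j\gamma],\ 0\le j\le\ell$ & filiform\\
Kakwani, non-integer order & no exact table & none\\
\hline\hline
\end{tabular}
\medskip
\caption{Exact tables for some measures}\label{tab}
\end{table}

\end{document}
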